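# Deep Teams: One Short Argument for Optimal and Near-Optimal Fair Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep team is a finite collection of agents with finite state and action spaces, grouped into sub-populations and coupled through empirical distributions. The empirical distribution of the states in a sub-population is called its deep state. We derive the two main theorems of Arabneydi and Aghdam on such teams from one verification inequality and one variance bound, without comparing value functions. When all deep states are shared and the noises are jointly exchangeable within sub-populations, a dynamic program gives an optimal fair strategy for any initial law. When only some are shared, the same program loses at most $\mathcal O(1/\sqrt n)$, where $n$ is the size of the smallest unobserved sub-population. This second result assumes Lipschitz data, independent noises and initial states that are identically distributed within sub-populations, and observed dynamics that ignore the unobserved deep states. We state the program with the exact transition law of the deep state. A two-agent example shows that both theorems fail with the transition formula printed in the original paper.

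## I. Introduction

In a team, several decision makers with different information minimize one cost [2]. Large teams are hard to optimize, since the joint state space grows exponentially and the joint state is expensive to communicate. Symmetry helps with both difficulties. If the agents fall into a few groups of interchangeable members, their empirical distributions can replace the joint state.

Arabneydi and Aghdam [1] develop this idea for *fair* strategies, which treat the members of a group alike. Their Theorem 2 says that a dynamic program on the deep states is optimal when all of them are shared. Their Theorem 4 says that replacing the unshared ones by mean-field predictions costs $\mathcal O(1/\sqrt n)$, under independence, Lipschitz and decoupling assumptions. The proof of the latter uses the former and seven further lemmas. It compares two value functions by backward induction, and then separately evaluates the proposed strategy.

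In this paper, we obtain both theorems from a single dynamic program. Given any fair strategy, we run the mean-field prediction with the decisions that this strategy actually makes, and we keep the shared deep states at their true values. The resulting process obeys exactly the dynamics assumed by the program. The program therefore bounds its cost from below, and the proposed strategy attains the bound. If everything is shared, this process is the true one, and optimality follows. Otherwise, one variance bound shows that it stays close to the true one under every strategy.

The dynamic program for one fully shared population is due to Arabneydi and Mahajan [4]. They use the common information approach [3] and an induction on the conditional law of the joint state; see also [5]. With no sharing, square-root rates were obtained in [6], [7] through backward inductions on value functions, and [7] also uses a forward error recursion for the proposed strategy. Rates for related models rest on comparisons of Bellman operators [8], on Lipschitz policies [9], or on a coupling of common hidden states [10].

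The closest idea is due to Gast, Gaujal and Le Boudec [11], who drive a mean-field differential equation with the random actions of the finite system. We borrow that coupling and the permutation argument for the Markov property. Their limit is deterministic, and their proof uses two auxiliary systems and tail bounds on whole trajectories. Here the shared deep states remain random and controlled, and one first-moment estimate serves both sides of the comparison. The verification step [12] and the variance bound are standard. Our contribution is their arrangement into one short proof for an arbitrary set of shared sub-populations.

Our statements differ from the printed ones in two necessary respects. We use the exact transition law of the deep state in place of the formula in [1, Theorem 1], which is incorrect in general. We also read exchangeability of the noises jointly across sub-populations. Section VI justifies both points.

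Section II sets up the two problems, and Sections III and IV solve them. Section V treats discounted costs, Section VI gives the examples, and Section VII concludes.

## II. Problem Formulation

We write $\mathcal P(\mathcal X)$ for the probability vectors on a finite set $\mathcal X$, $\xi$ for the empirical distribution of a tuple, and $\|\cdot\|$ for the maximum norm.

### A. Model

The agents form disjoint finite sub-populations $\mathcal N^k$, indexed by a finite set $\mathcal K$. At time $t\le T$, agent $i\in\mathcal N^k$ has a state $x^i_t$ in a finite set $\mathcal X^k$, an action $u^i_t$ in a finite set $\mathcal U^k$, and a noise $w^i_t$ in any measurable space. Put

$$
d^k_t=\xi\big((x^i_t)_{i\in\mathcal N^k}\big),\qquad 
\mathfrak D^k_t=\xi\big((x^i_t,u^i_t)_{i\in\mathcal N^k}\big).
$$

Bold letters collect all agents or all sub-populations. The dynamics are

$$
x^i_{t+1}=f^k_t(x^i_t,u^i_t,\boldsymbol{\mathfrak D}_t,w^i_t),
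$$

where $\mathbf x_1,\mathbf w_1,\dots,\mathbf w_T$ are independent. The cost at time $t$ is $c_t(\boldsymbol{\mathfrak D}_t)$, with $c_t$ bounded and nonnegative. Both $f^k_t$ and $c_t$ are defined for all $\boldsymbol{\mathfrak D}\in\prod_k\mathcal P(\mathcal X^k\times\mathcal U^k)$. The transition probability of an agent is

$$
\mathbb P^k_t(y\mid x,u,\boldsymbol{\mathfrak D})=\mathbb P\big(f^k_t(x,u,\boldsymbol{\mathfrak D},w^i_t)=y\big).
$$

**Assumption 1.** The law of $\mathbf w_t$ is invariant under permutations of agents within sub-populations.

**Assumption 2.** The noises $w^i_t$ are independent across agents and identically distributed within each sub-population.

**Assumption 3.** The initial states are independent, with common law $m^k_1$ in sub-population $k$.

Assumption 2 implies Assumption 1.

### B. Admissible strategy

Fix $\mathcal S\subseteq\mathcal K$, and write $\mathbf z^{\mathcal S}=(z^k)_{k\in\mathcal S}$. Under *deep-state sharing* (DSS), agent $i$ observes $(x^i_t,\mathbf d_{1:t})$. Under *partial deep-state sharing* (PDSS), it observes $(x^i_t,\mathbf d^{\mathcal S}_{1:t})$.

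A strategy is *fair* if exchanging two agents of a sub-population merely exchanges their actions. An exchange does not alter the deep states, so fairness means that

$$
u^i_t=\gamma^k_t(x^i_t),\qquad i\in\mathcal N^k,
$$

where the *local laws* $\boldsymbol\gamma_t=(\gamma^k_t)_k$ are functions of the shared data. They range over the finite set $\mathcal G$ of tuples of maps $\mathcal X^k\to\mathcal U^k$. Every fair PDSS strategy is also a fair DSS strategy. The cost of a strategy $\mathbf g$ is $J(\mathbf g)=\mathbb E\sum_{t=1}^Tc_t(\boldsymbol{\mathfrak D}_t)$.

**Problem 1.** Find a strategy $\mathbf g^*$ that minimizes $J$ among fair DSS strategies.

**Problem 2.** Find a fair PDSS strategy whose cost exceeds $J(\mathbf g^*)$ by an amount that vanishes as $n:=\min_{k\in\mathcal S^c}|\mathcal N^k|$ grows.

A minimizer $\mathbf g^*$ exists because there are finitely many strategies.

For $\mathbf z\in\prod_k\mathcal P(\mathcal X^k)$ and $\boldsymbol\gamma\in\mathcal G$, define

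$$
\begin{aligned}
\phi^k(\mathbf z,\boldsymbol\gamma)(x,u)&=z^k(x)\,\mathbb 1(u=\gamma^k(x)),\\
\ell_t(\mathbf z,\boldsymbol\gamma)&=c_t(\phi(\mathbf z,\boldsymbol\gamma)),\\
\hat f^k_t(\mathbf z,\boldsymbol\gamma)(y)&=\sum_x z^k(x)\,\mathbb P^k_t\big(y\mid x,\gamma^k(x),\phi(\mathbf z,\boldsymbol\gamma)\big),
\end{aligned}
$$

and let $\hat f_t=(\hat f^k_t)_{k\in\mathcal S^c}$. Under a fair strategy, $\boldsymbol{\mathfrak D}_t=\phi(\mathbf d_t,\boldsymbol\gamma_t)$, so

$$
J(\mathbf g)=\mathbb E\sum_{t=1}^T\ell_t(\mathbf d_t,\boldsymbol\gamma_t).\tag{1}
$$

Finally, let $\mathcal F_t=\sigma(\mathbf x_1,\mathbf w_{1:t-1})$. Then $\mathbf x_t$ and $\boldsymbol\gamma_t$ are $\mathcal F_t$-measurable, and $\mathbf w_t$ is independent of $\mathcal F_t$.

## III. Main Result for Problem 1

We keep $\mathcal S$ general, so that nothing needs to be repeated for Problem 2. The next assumption is vacuous when $\mathcal S=\mathcal K$ or $\mathcal S=\emptyset$.

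**Assumption 4.** For $k\in\mathcal S$, the value $f^k_t(x,\gamma^k(x),\phi(\mathbf z,\boldsymbol\gamma),w)$ depends on $\mathbf z$ only through $\mathbf z^{\mathcal S}$.

### A. Dynamics of the shared deep states

Let $\tilde f_t(\mathbf x,\boldsymbol\gamma,\mathbf w)$ be the value of $\mathbf d^{\mathcal S}_{t+1}$ when $(\mathbf x_t,\boldsymbol\gamma_t,\mathbf w_t)=(\mathbf x,\boldsymbol\gamma,\mathbf w)$.

**Lemma 1.** *Under Assumptions 1 and 4, the law of $\tilde f_t(\mathbf x,\boldsymbol\gamma,\mathbf w_t)$ depends on $\mathbf x$ only through its shared deep states $\mathbf d^{\mathcal S}$. Call this law $\Pi_t(\cdot\mid\mathbf d^{\mathcal S},\boldsymbol\gamma)$. Under every fair DSS strategy,*

$$
\mathbb P(\mathbf d^{\mathcal S}_{t+1}=s\mid\mathcal F_t)=\Pi_t(s\mid\mathbf d^{\mathcal S}_t,\boldsymbol\gamma_t).\tag{2}
$$

*Proof.* By Assumption 4, $\tilde f_t$ involves only the agents of the sub-populations in $\mathcal S$. On these agents, two joint states with the same $\mathbf d^{\mathcal S}$ differ by a permutation $\sigma$ within sub-populations. Empirical distributions ignore order, so

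$$
\tilde f_t(\sigma\mathbf x,\boldsymbol\gamma,\sigma\mathbf w)=\tilde f_t(\mathbf x,\boldsymbol\gamma,\mathbf w).
$$

Since $\sigma\mathbf w_t$ has the law of $\mathbf w_t$, the first claim follows. Independence of $\mathbf w_t$ from $\mathcal F_t$ then gives (2). ∎

### B. A mixed state and its dynamic program

To *every* fair DSS strategy we attach the mixed state

$$
\mathbf p_t=(\mathbf d^{\mathcal S}_t,\mathbf m_t),\qquad 
\mathbf m_1=(m^k_1)_{k\in\mathcal S^c},\qquad 
\mathbf m_{t+1}=\hat f_t(\mathbf p_t,\boldsymbol\gamma_t).\tag{3}
$$

Here $\boldsymbol\gamma_t$ are the local laws actually chosen by that strategy, which may depend on deep states outside $\mathcal S$. When $\mathcal S=\mathcal K$, the component $\mathbf m_t$ is absent.

Set $V_{T+1}=0$, and for each mixed state $\mathbf p$ let

$$
V_t(\mathbf p)=\min_{\boldsymbol\gamma\in\mathcal G}\Big[\ell_t(\mathbf p,\boldsymbol\gamma)+\sum_s\Pi_t(s\mid\mathbf p^{\mathcal S},\boldsymbol\gamma)\,V_{t+1}\big(s,\hat f_t(\mathbf p,\boldsymbol\gamma)\big)\Big].\tag{4}
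$$

Choose any minimizer $\boldsymbol\psi_t(\mathbf p)$, and let $\mathbf g^p$ be the strategy $\boldsymbol\gamma_t=\boldsymbol\psi_t(\mathbf p_t)$. Under this strategy, (3) shows inductively that $\mathbf p_t$ is a function of $\mathbf d^{\mathcal S}_{1:t}$. Hence $\mathbf g^p$ is a fair PDSS strategy.

**Lemma 2.** *Under Assumptions 1 and 4, every fair DSS strategy satisfies*

$$
\mathbb E\sum_{t=1}^T\ell_t(\mathbf p_t,\boldsymbol\gamma_t)\ \ge\ \mathbb E\,V_1(\mathbf p_1),
$$

*with equality for $\mathbf g^p$. The right-hand side does not depend on the strategy.*

*Proof.* The variable $\mathbf m_{t+1}$ is $\mathcal F_t$-measurable. By (2), the bracket in (4) at $(\mathbf p_t,\boldsymbol\gamma_t)$ therefore equals the left-hand side of

$$
\ell_t(\mathbf p_t,\boldsymbol\gamma_t)+\mathbb E[V_{t+1}(\mathbf p_{t+1})\mid\mathcal F_t]\ \ge\ V_t(\mathbf p_t).\tag{5}
$$

The inequality is the definition of $V_t$, and it is an equality for $\mathbf g^p$. Take expectations and sum over $t$. ∎

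**Theorem 1.** *Let $\mathcal S=\mathcal K$ and let Assumption 1 hold. For any law of $\mathbf x_1$, the strategy $u^i_t=\psi^k_t(\mathbf d_t)(x^i_t)$ solves Problem 1, and its cost is $\mathbb E\,V_1(\mathbf d_1)$.*

*Proof.* Here $\mathbf p_t=\mathbf d_t$, so by (1) the left-hand side in Lemma 2 is $J(\mathbf g)$. ∎

## IV. Main Result for Problem 2

It remains to bound the effect of replacing $\mathbf d_t$ by $\mathbf p_t$ in (1).

**Assumption 5.** The functions $\mathbb P^k_t(y\mid x,u,\cdot)$ and $c_t$ are Lipschitz, with constants $H^{k,1}_t$ and $H^2_t$ that do not depend on the population sizes.

It follows (see the Appendix) that there are constants $H^3_t,H^4_t$, also independent of the sizes, such that

$$
\begin{aligned}
\|\hat f_t(\mathbf z,\boldsymbol\gamma)-\hat f_t(\mathbf z',\boldsymbol\gamma)\|&\le H^3_t\|\mathbf z-\mathbf z'\|,\\
|\ell_t(\mathbf z,\boldsymbol\gamma)-\ell_t(\mathbf z',\boldsymbol\gamma)|&\le H^4_t\|\mathbf z-\mathbf z'\|.
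\end{aligned}\tag{6}
$$

Any such constants may be used. As in [1], set $H^5_{T+1}=0$ and

$$
H^5_t=H^4_t+H^3_tH^5_{t+1},\qquad H^6_1=\sum_{t=2}^TH^5_t.
$$

Define also

$$
\eta=\Big(\sum_{k\in\mathcal S^c}\frac1{|\mathcal N^k|}\Big)^{1/2}\le\sqrt{\frac{|\mathcal S^c|}{n}}.
$$

### A. Upper bound on the prediction error

**Lemma 3.** *Let Assumptions 2, 3 and 5 hold. Under every fair DSS strategy, $e_t:=\mathbb E\|\mathbf d_t-\mathbf p_t\|$ satisfies*

$$
e_1\le\eta,\qquad e_{t+1}\le H^3_te_t+\eta.
$$

*Proof.* If the agents of $\mathcal N^k$ have independent states with laws $q^i$, their deep state satisfies

$$
\sum_y\operatorname{Var}d^k(y)\le\frac1{|\mathcal N^k|^2}\sum_{i\in\mathcal N^k}\sum_yq^i(y)=\frac1{|\mathcal N^k|}.
$$

Sum over $k\in\mathcal S^c$, bound the maximum norm by the Euclidean norm, and apply Jensen's inequality. This gives

$$
\mathbb E\big\|\mathbf d^{\mathcal S^c}-\mathbb E\,\mathbf d^{\mathcal S^c}\big\|\le\eta.\tag{7}
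$$

The vectors $\mathbf d_t$ and $\mathbf p_t$ agree on $\mathcal S$, so Assumption 3 and (7) give $e_1\le\eta$.

Given $\mathcal F_t$, the states at time $t+1$ are independent by Assumption 2, and $\mathbf d^{\mathcal S^c}_{t+1}$ has mean $\hat f_t(\mathbf d_t,\boldsymbol\gamma_t)$. Hence

$$
\begin{aligned}
e_{t+1}&\overset{(a)}\le\mathbb E\big\|\mathbf d^{\mathcal S^c}_{t+1}-\hat f_t(\mathbf d_t,\boldsymbol\gamma_t)\big\|+\mathbb E\big\|\hat f_t(\mathbf d_t,\boldsymbol\gamma_t)-\hat f_t(\mathbf p_t,\boldsymbol\gamma_t)\big\|\\
&\overset{(b)}\le\eta+H^3_te_t.
\end{aligned}
$$

Step $(a)$ uses (3) and the triangle inequality. Step $(b)$ uses (7), conditionally on $\mathcal F_t$, and (6). ∎

The same $\boldsymbol\gamma_t$ appears in both arguments of the last difference. This is why the strategy needs no continuity.

### B. Convergence result

**Theorem 2.** *Under Assumptions 2–5, the price of information satisfies*

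$$
0\le J(\mathbf g^p)-J(\mathbf g^*)\le2(H^5_1+H^6_1)\,\eta\le2(H^5_1+H^6_1)\sqrt{\frac{|\mathcal S^c|}{n}}.
$$

*In particular, $\mathbf g^p$ solves Problem 2.*

*Proof.* Put $\varepsilon=(H^5_1+H^6_1)\eta$. For every fair DSS strategy $\mathbf g$,

$$
\begin{aligned}
\Big|J(\mathbf g)-\mathbb E\sum_{t=1}^T\ell_t(\mathbf p_t,\boldsymbol\gamma_t)\Big|
&\overset{(a)}\le\sum_{t=1}^TH^4_te_t\\
&\overset{(b)}=H^5_1e_1+\sum_{t=1}^{T-1}H^5_{t+1}(e_{t+1}-H^3_te_t)
\overset{(c)}\le\varepsilon.
\end{aligned}\tag{8}
$$

Step $(a)$ uses (1) and (6), step $(b)$ substitutes $H^4_t=H^5_t-H^3_tH^5_{t+1}$, and step $(c)$ is Lemma 3. Applying (8) and Lemma 2, first to $\mathbf g^p$ and then to $\mathbf g^*$, yields

$$
J(\mathbf g^p)\le\mathbb E\,V_1(\mathbf p_1)+\varepsilon\le J(\mathbf g^*)+2\varepsilon.
$$

The lower bound holds because $\mathbf g^p$ is a fair DSS strategy. ∎

**Remark 1.** This is the bound of [1, Theorem 4], with the same $H^5_1+H^6_1$. The factor written there as $\mathcal O(1/\sqrt n)$ is now $2\sqrt{|\mathcal S^c|/n}$, which is independent of $T$. Under Assumptions 2 and 4, program (4) does not involve the sizes of the unobserved sub-populations.

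## V. Infinite Horizon Discounted Cost

Suppose the dynamics, noise law and cost do not depend on time. For $\beta\in(0,1)$, let $J^\beta(\mathbf g)=\mathbb E\sum_{t\ge1}\beta^{t-1}c(\boldsymbol{\mathfrak D}_t)$.

In (4), replace $V_t$ by $V$ and $V_{t+1}$ by $\beta V$. The right-hand side is a $\beta$-contraction on bounded functions, so the equation has a unique bounded solution. Define $\mathbf g^p$ from its minimizers as before. The next result corresponds to [1, Theorems 7 and 8].

**Corollary 1.** *If $\mathcal S=\mathcal K$ and Assumption 1 holds, then $\mathbf g^p$ minimizes $J^\beta$ among fair DSS strategies. For general $\mathcal S$, if Assumptions 2–5 hold and $\beta H^3<1$, then every fair DSS strategy $\mathbf g$ satisfies*

$$
J^\beta(\mathbf g^p)\le J^\beta(\mathbf g)+\frac{2H^4\eta}{(1-\beta)(1-\beta H^3)}.
$$

*Proof.* Inequality (5) holds with $V$ and $\beta V$ in place of $V_t$ and $V_{t+1}$. Multiply it by $\beta^{t-1}$, take expectations and sum. Since $V$ is bounded, this gives the discounted form of Lemma 2, and hence the first claim.

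Lemma 3 gives $e_t\le\eta\sum_{j=0}^{t-1}(H^3)^j$, so

$$
\sum_{t\ge1}\beta^{t-1}H^4e_t\le\frac{H^4\eta}{(1-\beta)(1-\beta H^3)}.
$$

Use this bound as $\varepsilon$ in the proof of Theorem 2. ∎

## VI. Examples: The Transition Law

In [1], the shared deep states are propagated by the formula

$$
\bar f^k_t(y)=\sum_{x,w}d^k_t(x)\,\underline w^k_t(w)\,\mathbb 1\big(f^k_t(x,\gamma^k_t(x),\boldsymbol{\mathfrak D}_t,w)=y\big),\tag{9}
$$

where $\underline w^k_t$ is the empirical distribution of the finite-valued noises. This replaces the joint empirical distribution of states and noises by the product of its marginals.

If $\mathcal S$ is empty, or each shared sub-population has one agent, (9) introduces no error and (4) is exactly the printed program. In general, (9) must be replaced by $\Pi_t$.

**Example 1.** Take two agents, $T=2$, and binary states, actions and noises. Initial states and noises are independent and uniform, and

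$$
x^i_2=x^i_1+u^i_1w^i_1\pmod 2.
$$

Let $c_1=(1-a)/4$, where $a$ is the fraction of agents using action $1$, and let $c_2=|d_2(1)-d_2(0)|$.

Consider the event $d_1=(\tfrac12,\tfrac12)$, which has probability $\tfrac12$. For $\gamma\equiv1$, formula (9) returns $(\tfrac12,\tfrac12)$ whatever the noise, and so predicts total cost $0$. Every other local law has $c_1>0$. For those laws, (9) may return a vector that is not a two-agent deep state. With any nonnegative extension of the terminal value to such vectors, the printed program selects $\gamma\equiv1$.

Under $\gamma\equiv1$, however, the two agents end in the same state with probability $\tfrac12$. The true conditional cost is thus $\tfrac12$, whereas $\gamma\equiv0$ costs $\tfrac14$. The printed strategy loses at least $\tfrac18$.

Now add $n$ unobserved agents that affect neither these dynamics nor the cost. Assumptions 1–5 hold, and the loss remains at least $\tfrac18$ for every $n$. Thus both theorems of [1] are false with (9).

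**Example 2.** Take two copies of this pair as two sub-populations, drive them with the same two noises, and let $\gamma\equiv1$. The noises are exchangeable in each sub-population separately.

From the joint state $((0,1),(0,1))$, the two next deep states always agree. From $((0,1),(1,0))$, they differ with probability $\tfrac12$. Both joint states have the same deep states, so no transition law on deep states exists. Exchangeability must therefore be read jointly, as in Assumption 1. The distinction disappears under Assumption 2.

## VII. Conclusions

With the exact transition law, the optimality and near-optimality theorems for fair strategies in deep teams follow from one dynamic program. Its verification inequality holds under every fair strategy, and a variance bound accounts for the unobserved deep states. No regularity of the value function or of its minimizers is needed. We have not addressed the quantization results or the asymmetric costs of [1].

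## Appendix: Proof of (6)

We have $\|\phi(\mathbf z,\boldsymbol\gamma)-\phi(\mathbf z',\boldsymbol\gamma)\|=\|\mathbf z-\mathbf z'\|$, so $H^4_t=H^2_t$ is admissible. In the definition of $\hat f^k_t$, change first the weights and then the transition probabilities. This gives

$$
|\hat f^k_t(\mathbf z,\boldsymbol\gamma)(y)-\hat f^k_t(\mathbf z',\boldsymbol\gamma)(y)|\le\sum_x|z^k(x)-z'^k(x)|+H^{k,1}_t\|\mathbf z-\mathbf z'\|.
$$

Hence $H^3_t=\max_k\big(|\mathcal X^k|+H^{k,1}_t\big)$ is admissible. ∎
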